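# Limits of Perfect-Response Monotonicity: From Reversed Ability Scales to a Logarithmic Leave-$k$-Out Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Microstate Response Model (MiRM) allows nonmonotone items and orients the ability scale by a test-level condition, perfect-response monotonicity (PRM). We show that PRM does not let the data determine this orientation, and we find how much it must be strengthened. With $J\ge3$ binary items and $O(2^J)$ microstates per item, every strictly positive response distribution is reproduced exactly by a PRM test that ranks the non-extreme patterns in any prescribed order. We then require PRM after the removal of any $k$ items and allow at most $S$ microstates per item, with $S$ between a constant and $\exp(J^{1/4})$. The data come from a long test that repeats finitely many increasing MiRM items, and a fitted test must match its pattern distribution asymptotically in total variation. In this setting, complete reversal of the scale has an explicit sharp threshold in $k/\log(S\sqrt J)$, and $k$ of order $\log(JS)$ is necessary and sufficient to identify the ability order. For 2PL data and PRM itself, eight microstates per item suffice for reversal. Finally, the strengthened condition implies stochastic ordering of the sum score exactly when $k\ge J/2-1$.

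## 1 Introduction

Item response theory (IRT) uses responses to place people in order along an unobserved ability. Local independence alone cannot support such an order, because any distribution of binary responses becomes locally independent once the latent variable is allowed to encode the response pattern (Suppes & Zanotti, 1981). The usual remedy is to assume that every item characteristic curve (ICC) increases. This assumption has observable consequences (Holland & Rosenbaum, 1986), and under regularity conditions it identifies the ICCs in long tests (Douglas, 2001; He, 2024).

Some items, however, have ICCs that decline over part of the scale. One approach to such items is to move monotonicity from the item to the test. Stout (1990) and Junker (1993) did so through the average ICC. Recently, Lee and Jo (2026) introduced the Microstate Response Model (MiRM), whose ICCs are ratios of positive exponential sums, and paired it with **perfect-response monotonicity** (PRM). Under PRM, the probability of a full score is nondecreasing in ability and the probability of a zero score is nonincreasing. Their Theorem A.2 shows that, for fixed item parameters, PRM makes ability identifiable and gives it one direction. In their simulations, fits without PRM reversed the scale in 513 of 810 datasets, and fits with PRM never did.

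Item parameters are not known in advance. For PRM to take the place of itemwise monotonicity, two PRM tests that explain the same data should order the respondents in the same way. We show that they can order them in opposite ways. The cause is simple. An item that is almost surely failed can control the probability of a full score, and an item that is almost surely solved can control the probability of a zero score. We call such items *guards*. Because the role of guard can pass from item to item along the scale, no item needs to look extreme in the data.

This mechanism also suggests a repair. Lee and Jo note that PRM can be applied to subsets of the item bank, and they list this among several heuristic safeguards. If PRM must survive the removal of any $k$ items, then about $k$ guards are needed on each side. A given set of guards fits an exponentially small share of respondents, while every change of guards costs microstates. The balance between these two effects determines how large $k$ must be.

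Our contributions are an exact construction for PRM on the bank, matching constructions and impossibility results for PRM on subsets, and the exact subset size at which PRM implies stochastic ordering of the sum score.

Section 2 defines the conditions and the guards. Sections 3 and 4 state the results for the bank and for its subsets. Section 5 relates them to earlier work, and Section 6 discusses implications and limitations. Proofs not given in the text are in Appendix A.

## 2 The Test Model

A test has $J$ binary items $X=(X_1,\dots,X_J)$ that are independent given $\theta\sim\mathcal N(0,1)$. We write $\mathbf C$ and $\mathbf D$ for the all-correct and all-wrong patterns, $X_+=\sum_jX_j$, and $\bar X=X_+/J$. Item $j$ has ICC $P_j=\sigma(A_j)$, where $\sigma$ is the logistic function, and local discrimination $a_j=A_j'$. A logit is MiRM$(c,d)$ if

$$A=\log Z_C-\log Z_D,$$

where $Z_C$ and $Z_D$ are nonempty sums of at most $c$ and $d$ terms of the form $e^{-\alpha\theta+\delta}$. These terms are the *microstates*. We use two elementary facts.

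- **(F1)** A MiRM logit has bounded derivative. The sum of a MiRM$(c,d)$ logit and a MiRM$(c',d')$ logit is a MiRM$(cc',dd')$ logit.
- **(F2)** A nonconstant ICC with at most $S$ microstates takes each value $y$ fewer than $S$ times, by Descartes' rule applied to $(1-y)Z_C-yZ_D$. Its total variation is therefore at most $S$.

### 2.1 Banks and Forms

The *bank* is the set of all items, and a *form* is a subset $F$ of it. The form satisfies PRM if, for every $\theta\in\mathbb R$,

$$a_{FC}=\Big(\sum_{j\in F}\log P_j\Big)'=\sum_{j\in F}(1-P_j)a_j\ge0,\qquad a_{FD}=-\Big(\sum_{j\in F}\log(1-P_j)\Big)'=\sum_{j\in F}P_ja_j\ge0 .$$

A test satisfies $\mathrm{PRM}_k$ if every form of $J-k$ items satisfies PRM. Averaging over subforms shows that every larger form then satisfies PRM as well. Thus the conditions become stronger with $k$. The weakest, $\mathrm{PRM}_0$, is the condition of Lee and Jo, and the strongest, $\mathrm{PRM}_{J-1}$, is itemwise monotonicity.

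### 2.2 Guards

Consider first three items on $[-1,1]$ with logits $\lambda(\theta-2)$, $\lambda(\theta+2)$, and $-\theta$. Both PRM sums are at least $\lambda/2-1$, so PRM holds on this interval for $\lambda\ge2$. For large $\lambda$, however, the first item is almost surely failed and the second almost surely solved. The sum score then follows the third item, which decreases in ability.

To let such guards change along the scale, define a *$k$-schedule* as cut points $s_0<\dots<s_n$ together with item sets $L_r,U_r$ for $1\le r\le n$. Each set has at least $k+1$ items, and

$$L_r\cap U_{r'}=\varnothing\quad\text{whenever }|r-r'|\le1. \tag{2.1}$$

The interval $(s_{r-1},s_r)$ is *cell* $r$, and $L_r$ and $U_r$ are its lower and upper guards. Given base MiRM logits $B_j$, the *target curves* are

$$P_j^*(\theta)=\begin{cases}0&\text{if }\theta<s_0,\text{ or if }\theta\text{ is in cell }r\text{ and }j\in L_r,\\ 1&\text{if }\theta>s_n,\text{ or if }\theta\text{ is in cell }r\text{ and }j\in U_r,\\ \sigma(B_j(\theta))&\text{otherwise.}\end{cases}$$

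Let $n_j^-$ and $n_j^+$ count the cells in which item $j$ is a lower and an upper guard.

**Lemma 2.1 (guards).** *For every $k$-schedule, all base logits, and every $\delta>0$, there is a MiRM test satisfying $\mathrm{PRM}_k$ with*

$$\sum_j\mathbb E\,|P_j(\theta)-P_j^*(\theta)|\le\delta .$$

*Its $j$th logit is $B_j$ plus a MiRM$(2+n_j^-+3n_j^+,\ 2+3n_j^-+n_j^+)$ logit. If the cut points range over a compact set of strictly increasing sequences, the item parameters can be chosen to depend continuously on them.*

The base logits are unrestricted, so the unguarded parts of the ICCs may decrease everywhere. The displayed bound also implies that the law of $(\theta,X)$ is within $\delta$ of the target law in total variation.

## 3 Perfect-Response Monotonicity on the Bank

Every pattern other than $\mathbf C$ and $\mathbf D$ contains a wrong and a correct answer, which can serve as its guards. This leads to the first theorem.

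**Theorem 3.1 (any distribution, any ranking).** *Let $J\ge3$, and let $\pi$ be a strictly positive distribution on $\{0,1\}^J$. List the patterns in any order that begins with $\mathbf D$ and ends with $\mathbf C$. Then there is a MiRM test with $O(2^J)$ microstates per item such that*

1. *it satisfies PRM on all of $\mathbb R$;*
2. *its pattern distribution is exactly $\pi$;*
3. *the ability estimate $\mathbb E[\theta\mid X=x]$ increases strictly along the list.*

Without a limit on the microstates, PRM therefore excludes no positive response distribution. For example, data from a Rasch test are explained exactly by a PRM test in which the ability estimate falls as the sum score rises from $1$ to $J-1$. No sample size can distinguish the two tests.

**Remark 3.2 (three items are needed).** For $J=2$, PRM implies $\min(\pi_{01},\pi_{10})\le\frac92(\pi_{00}+\pi_{11})$. Indeed, the abilities at which both $P(\mathbf C\mid\theta)$ and $P(\mathbf D\mid\theta)$ are below $1/4$ form an interval. By Markov's inequality, its complement has mass at most $4(\pi_{00}+\pi_{11})$. On the interval $P_1\ne P_2$, so the same one of the patterns $01$ and $10$ is the less likely throughout. Its probability is at most $\sqrt{P(\mathbf C\mid\theta)P(\mathbf D\mid\theta)}\le\frac12[P(\mathbf C\mid\theta)+P(\mathbf D\mid\theta)]$.

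## 4 Perfect-Response Monotonicity on Forms

Theorem 3.1 uses many microstates and the weakest form of PRM. We now limit the former and strengthen the latter.

### 4.1 Rival Tests

Fix MiRM$(c_0,c_0)$ curves $G_1,\dots,G_m$ with positive derivatives on $\mathbb R$. Rasch and 2PL items have $c_0=1$, and 3PL and 4PL items have $c_0=2$. The *reference test* contains $J/m$ copies of each curve, and $J\to\infty$ through multiples of $m$. Let $S=S_J$ and $k=k_J$ satisfy

$$8c_0\le S\le\exp(J^{1/4}),\qquad \frac{k}{\log(S\sqrt J)}\longrightarrow\rho\in[0,\infty). \tag{4.1}$$

A *sequence of rivals* consists of a MiRM test for each large $J$ with three properties:

- it has at most $S$ microstates per item;
- it satisfies $\mathrm{PRM}_k$;
- the total variation distance between its pattern distribution and that of the reference tends to zero.

The reference tests themselves form such a sequence.

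To compare the two scales, draw $(\theta,X)$ from the reference, and draw a plausible value $t$ from the rival's posterior given $X$. For two independent respondents, let

$$\tau_J=\mathbb E\,\operatorname{sign}[(\theta_1-\theta_2)(t_1-t_2)]$$

be Kendall's correlation. The limit $\tau_J\to1$ means that the rival recovers the ability order, and $\tau_J\to-1$ means that it reverses the order completely.

### 4.2 The Threshold

Define

$$p(\theta)=\max_iG_i(\theta),\qquad q(\theta)=\max_i\,[1-G_i(\theta)],\qquad h(\theta)=-\log[p(\theta)q(\theta)].$$

Thus $e^{-h(\theta)}$ is the probability of solving an easiest item and failing a hardest one.

**Theorem 4.1 (reversal threshold).** *For the reference tests above, assume (4.1).*

*(a) If $\rho h(\theta)<1$ for every $\theta$, some sequence of rivals has $\tau_J\to-1$.*

*(b) If $\rho h(\theta)>1$ for some $\theta$, every sequence of rivals has $\liminf\tau_J>-1$. If in addition $\log S/\log J\to\infty$, every sequence has $\tau_J\to1$.*

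*(c) If $\rho h(\theta)>1$ for every $\theta$, every sequence of rivals has $\liminf\tau_J\ge0$. If $\rho h(\theta)>2$ for every $\theta$, every sequence has $\tau_J\to1$.*

The threshold for complete reversal is therefore $\rho=1/\sup h$. When $S$ grows faster than every power of $J$, the same threshold separates possible complete reversal from guaranteed recovery.

The quantity $S\sqrt J$ has a direct reading. A test can change guards about $JS$ times, and the responses distinguish about $\sqrt J$ ability levels. Each level thus receives about $S\sqrt J$ guard sets. One set fits a fraction of about $e^{-kh(\theta)}$ of the respondents at that level, so about $e^{kh(\theta)}$ sets are needed.

**Corollary 4.2 (a logarithmic number of omitted items).** *For these reference tests and $8c_0\le S\le\exp(J^{1/4})$, complete reversal is possible whenever $k=o(\log JS)$. There is a constant $C$, depending only on $G_1,\dots,G_m$, such that $k\ge C\log(JS)$ forces $\tau_J\to1$.*

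*Proof.* The first claim is the case $\rho=0$. For the second, $h\ge\min\{-\log p(0),-\log q(0)\}>0$ because $p$ increases and $q$ decreases. Apply part (c) and the nesting of the conditions. ∎

For 2PL items, $h$ is unbounded, so complete reversal is possible exactly when $\rho=0$. With $S=8$, the proof uses only MiRM$(3,5)$ and MiRM$(5,3)$ items, which lie within the MiRM$(5,5)$ family fitted by Lee and Jo. For identical Rasch items, $h\ge\log4$, so $k\ge(1+\epsilon)\log_2(S\sqrt J)$ identifies the order. For identical 4PL items with asymptotes $0.1$ and $0.9$, the reversal threshold is $\rho=1/\log(1/0.09)\approx0.415$.

### 4.3 Half-Length Forms

Stochastic ordering of the manifest variable (SOM; Hemker et al., 1997) means that $P(X_+\ge x\mid\theta)$ is nondecreasing for every $x$. Lee and Jo observed that SOM implies PRM. The next theorem gives the exact converse in terms of forms, with no restriction on the test length or the number of microstates.

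**Theorem 4.3 (half-length forms).** *$\mathrm{PRM}_k$ implies SOM for all MiRM tests of length $J$ if and only if $J\le2k+2$.*

*Proof.* Let $1_F$ be the pattern that is correct exactly on $F$. For $1\le x\le J$, start from the usual formula

$$\frac{d}{d\theta}P(X_+\ge x\mid\theta)=\sum_jP_j'\,P(X_+-X_j=x-1\mid\theta).$$

The last probability equals both $P(X_j=1,X_+=x\mid\theta)/P_j$ and $P(X_j=0,X_+=x-1\mid\theta)/(1-P_j)$. Summing over patterns gives

$$\frac{d}{d\theta}P(X_+\ge x\mid\theta)=\sum_{|F|=x}P(X=1_F\mid\theta)\,a_{FC}=\sum_{|F|=J-x+1}P(X=1_{F^c}\mid\theta)\,a_{FD}.$$

One of $x$ and $J-x+1$ is at least $\lfloor J/2\rfloor+1$. If $J\le2k+2$, this number is at least $J-k$, and the corresponding sum is nonnegative.

If $J\ge2k+3$, apply Lemma 2.1 with one cell, $k+1$ guards on each side, and $B_j(\theta)=-\theta$. At least one item is unguarded, so the target expected score decreases strictly on the cell. It is then not an $L^1$ limit of nondecreasing functions, and SOM fails for small $\delta$. ∎

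## 5 Relations to Existing Results

Table 1 summarizes what the conditions provide.

**Table 1.** Consequences of $\mathrm{PRM}_k$.

| Omitted items | Setting | Consequence |
|---|---|---|
| $k=0$ | $J\ge3$, $O(2^J)$ microstates | Any positive distribution, any ranking of non-extreme patterns |
| $k=o(\log JS)$ | Section 4.1 | Complete reversal is possible |
| $k\ge C\log JS$ | Section 4.1 | The order is asymptotically identified |
| $k\ge J/2-1$ | Any MiRM test | SOM holds, and no smaller $k$ implies it |

Theorem 3.1 builds on the idea of Suppes and Zanotti (1981) that the latent variable can encode the pattern. It shows that the encoding remains possible with finite MiRM curves, a normal prior, PRM at every ability, and an arbitrary order of the non-extreme patterns. It is consistent with Theorem A.2 of Lee and Jo, since each test has one direction of its own. What fails is the extension of that theorem to unknown item parameters.

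The identifiability theorems of Douglas (2001) and He (2024) compare models with increasing ICCs and derivative bounds, and that of Cui and Xu (2026) assumes a known link with bounded parameters. They recover curves or parameters, which is more than an order. Theorem 4.1 instead admits rivals that are nonmonotone, arbitrarily steep, and only approximately equivalent.

The closest result to Theorem 4.3 that we know is the sufficient condition of Proschan and Sethuraman (1976) for ordering sums of Bernoulli variables; see Klenke and Mattner (2010, Section 1.5). It compares partial products of every length. Theorem 4.3 uses a smooth path and both extreme patterns, and it needs only products over more than half of the items.

Two proof techniques are borrowed. Smoothing a difference of convex functions by log-sum-exp terms appears in Calafiore et al. (2020). The random choice of guards in Appendix A.3 is a soft-covering argument in the sense of Wyner (1975).

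## 6 Discussion

### 6.1 Implications for Practice

Although $\mathrm{PRM}_k$ concerns $\binom Jk$ forms, it is easy to evaluate at a given ability. One drops the $k$ largest of the terms $(1-P_j)a_j$ and checks that the rest have a nonnegative sum, and then does the same for $P_ja_j$. The two constraints of Lee and Jo are thus replaced by trimmed sums.

A bound on the slopes, another safeguard that they mention, also prevents reversal.

**Remark 6.1 (bounded discrimination).** In the setting of Section 4.1 with $k=0$, suppose that the rivals satisfy $|a_j|\le\Lambda_J$ with $\Lambda_J\log(JS)=o(J)$. Then $\tau_J\to1$ (Appendix A.5).

Our results therefore do not conflict with the reported simulations. They show that a guarantee for such fits needs something beyond PRM on the bank, such as moderate slopes or trimmed constraints.

### 6.2 Limitations

Our constructions use very steep items, and we do not claim that a local optimizer would find them. Exact equivalence is proved with exponentially many microstates. With few microstates, we prove closeness for the pattern of one respondent, so a sufficiently large sample could still separate the two tests. For $S$ polynomial in $J$, we determine the constant for complete reversal, but only the order of magnitude of $k$ needed for complete recovery. Finally, the reference tests in Theorem 4.1 repeat finitely many item types.

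## Appendix A Proofs

### A.1 Construction of Guards

*Proof of Lemma 2.1.* We build piecewise linear logits in which each guard rises fast enough to cover the descent of its neighbor, and then smooth them.

**Piecewise linear logits.** Choose $\epsilon>0$ and $\Delta$ so that every cell length exceeds $8\epsilon$ and is at most $\Delta-2\epsilon$, over the whole compact family of cut points. Set

$$D_{n+1}=\epsilon,\qquad b_r=1+D_{r+1}/\epsilon,\qquad D_r=2\epsilon+2J\Delta b_r\qquad(r=n,\dots,1).$$

For $r\ge2$, let the *notch* $f_r$ interpolate linearly the points

$$(s_{r-1}-3\epsilon,\,0),\quad(s_{r-1}-2\epsilon,\,-\epsilon),\quad(s_{r-1}-\epsilon,\,-D_r),\quad(s_r+\epsilon,\,0),$$

and vanish elsewhere. Let $f_1(\theta)=(D_1/\Delta)\min(\theta-s_1-\epsilon,0)$. Reading slopes as one-sided slopes, we have:

- (i) near the closure of cell $r$, $f_r$ is negative and has slope at least $D_r/\Delta$;
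- (ii) $f_r$ has a negative slope only inside cell $r-1$, and that slope is at least $-D_r/\epsilon$;
- (iii) wherever $f_r=0$, its slopes are at least $-1$.

Define the *bumps* $g_r\ge0$ by applying this construction to the reflected schedule and transforming back by $f(\theta)\mapsto-f(-\theta)$. Then $g_r$ is positive near the closure of cell $r$, has a negative slope only inside cell $r+1$, and satisfies (iii). Put

$$H_j(\theta)=\min(\theta-s_0,0)+\max(\theta-s_n,0)+\sum_{r:\,j\in L_r}f_r(\theta)+\sum_{r:\,j\in U_r}g_r(\theta).$$

By (2.1), a notch and a bump in the same $H_j$ have disjoint supports. The kinks of all its summands lie at distinct points.

**Smoothing.** A notch has at most one convex and three concave kinks, and a bump has the reverse. The first two terms of $H_j$ add one kink of each type. Collecting the kinks by type gives $H_j=H_j^+-H_j^-$, where $H_j^+$ and $H_j^-$ have no common kink and are maxima of at most $2+n_j^-+3n_j^+$ and $2+3n_j^-+n_j^+$ affine functions. These functions depend continuously on the cut points.

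Replace each maximum $\max_s\ell_s$ by $\log\sum_se^{\lambda\ell_s}$, and call the resulting difference $H_j^\lambda$. Then $A_j=B_j+H_j^\lambda$ has the stated form.

**Verification of $\mathrm{PRM}_k$.** Suppose that the condition fails for some cut points at abilities $\theta_i$, along a sequence $\lambda_i\to\infty$. Passing to a subsequence, we may assume that the cut points converge, that $\theta_i\to\theta\in[-\infty,\infty]$, and that the same inequality fails for the same form $F$. By reflection, we may assume that $a_{FC}(\theta_i)<0$.

After division by $\lambda_i$, the two log-sum-exp functions are convex and converge to $H_j^\pm$. By convexity, every limit point of their derivatives at $\theta_i$ lies between the one-sided slopes of $H_j^\pm$ at $\theta$. For infinite $\theta$, it equals the terminal slope. At most one of $H_j^\pm$ has a kink at $\theta$, and $B_j'$ is bounded. Hence, along a further subsequence,

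$$a_j(\theta_i)/\lambda_i\to v_j,\qquad [1-P_j(\theta_i)]\,a_j(\theta_i)/\lambda_i\to y_j,$$

where $v_j$ lies between the one-sided slopes of $H_j$ at $\theta$.

If $\theta\notin[s_0,s_n]$, every $v_j$ is at least $1$, which contradicts $a_{FC}(\theta_i)<0$. Otherwise $\theta\in[s_{r-1},s_r]$ for some $r$, and $A_j(\theta_i)/\lambda_i\to H_j(\theta)$. We bound the terms $y_j$ as follows.

- If $H_j(\theta)>0$, then $P_j(\theta_i)\to1$ and $y_j=0$.
- If $H_j(\theta)\le0$, no bump in $H_j$ is positive at $\theta$. Only $f_{r+1}$ and $g_{r-1}$ can have negative slopes there, so (ii) and (iii) give $v_j\ge-b_r$. Hence $y_j\ge-b_r$.
- If $j\in L_r$, then $H_j(\theta)<0$ and $P_j(\theta_i)\to0$. By (i), $y_j=v_j\ge D_r/\Delta-b_r$.

Since $F$ omits only $k$ items, it meets $L_r$. Therefore $\sum_{j\in F}y_j\ge D_r/\Delta-Jb_r>0$, a contradiction. Thus $\mathrm{PRM}_k$ holds for all large $\lambda$, uniformly over the family.

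**Approximation.** At distance at least $4\epsilon$ from all cut points, $H_j$ is negative, positive, or zero according to the three cases defining $P_j^*$. In the first two cases it is bounded away from zero. On this set $H_j^\lambda-\lambda H_j\to0$, so $P_j\to P_j^*$, uniformly in $\theta$ and in the cut points. The excluded set has prior mass at most $8\epsilon(n+1)$. Choosing $\epsilon$ small and then $\lambda$ large completes the proof. ∎

### A.2 Arbitrary Distributions and Rankings

*Proof of Theorem 3.1.* Give each non-extreme pattern a cell, in the prescribed order, with its wrong items as $L$ and its correct items as $U$. The two outer half-lines represent $\mathbf D$ and $\mathbf C$. Take $B_j=0$.

To obtain (2.1), insert connecting cells with a single lower guard $i$ and a single upper guard $j$, written $(i,j)$. A pattern cell may be adjacent to $(i,j)$ if $i\in L$ and $j\in U$. Two connecting cells may be adjacent if they share their lower guard or their upper guard. We can pass from $(i,j)$ to $(i',j')$ through $(i',j)$ if $i'\ne j$, and through $(i,j')$ if $j'\ne i$. In the remaining case, a third item $l$ gives

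$$(i,j),\ (l,j),\ (l,i),\ (j,i).$$

This yields a $0$-schedule with at most $5\cdot2^J$ cells, and hence the stated number of microstates.

It remains to choose the cut points so that the fit is exact. Fix $0<\delta<\frac12\min_x\pi_x$, and let

$$\mathcal W=\Big\{w:\ \sum_xw_x=1,\ \|w-\pi\|_\infty\le2\delta\Big\}.$$

For $w\in\mathcal W$, give the interval of pattern $x$ prior mass $(1-\delta)w_x$, and divide the mass $\delta$ equally among the connecting cells. The target pattern distribution is within $\delta$ of $w$. Lemma 2.1 provides PRM tests whose pattern distributions $\pi^w$ are continuous in $w$ and satisfy $\|\pi^w-w\|_\infty\le2\delta$.

The map $w\mapsto\pi+w-\pi^w$ thus sends the compact convex set $\mathcal W$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $\pi^w=\pi$.

Finally, divide $\mathbb R$ into consecutive intervals $I_x$ of prior masses $\pi_x$, in the prescribed order. For the tests just constructed, $P(\theta\notin I_X)\to0$ as $\delta\to0$. By the Cauchy–Schwarz inequality,

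$$\mathbb E[\theta\mid X=x]\longrightarrow\mathbb E[\theta\mid\theta\in I_x].$$

The limits increase strictly along the list, so a sufficiently small $\delta$ gives the ranking. ∎

### A.3 Reversal with Few Microstates

From here on, $P_j$ and $A_j$ refer to the reference test, and $\Pi_\theta$ is its law of $X$ given $\theta$. We write $\mu=m^{-1}\sum_iG_i$ for its average ICC.

In the experiment defining $\tau_J$, the law of $(t,X)$ differs from the rival's own joint law by the total variation distance between the two pattern distributions. Hence an event concerning $(t,X)$ that has probability $1-o(1)$ under the rival also has probability $1-o(1)$ in this experiment. We use this fact throughout.

*Proof of Theorem 4.1(a).* We choose guards so that conditioning on their responses is invisible after averaging, and then reflect the scale. Fix $T>0$ and put

$$K=k+1,\quad M=\Big\lfloor\frac J{2m}\Big\rfloor,\quad N=\lceil\sqrt J\log J\rceil,\quad \nu=\Big\lfloor\frac S{8c_0}\Big\rfloor,\quad \ell_0=\Big\lfloor\frac M{KN}\Big\rfloor,\quad \ell=\ell_0\nu .$$

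By (4.1), $K=O(\log(S\sqrt J))=O(J^{1/4})$. Hence $K^2/M\to0$, $\ell_0\to\infty$, and $\ell=(S\sqrt J)^{1-o(1)}$.

**Choice of guards.** Divide $[-T,T]$ into $N$ blocks of equal length, and each block into $\ell$ cells of equal prior mass. From each item type, take two disjoint pools of $M$ items, one lower and one upper. For block $b$ with left endpoint $\theta_b$, write $p_b=p(\theta_b)$ and $q_b=q(\theta_b)$. The block uses the lower pool of a type attaining $q_b$ and the upper pool of a type attaining $p_b$.

Run $\nu$ independent rounds. In each round, shuffle all pools independently and split them into groups of $K$ items. Deal to each block $\ell_0$ groups from its lower pool and $\ell_0$ from its upper pool, without reuse within the round. The supply suffices because $\ell_0KN\le M$. These groups are the guards $L_r,U_r$ of $\ell_0$ of the block's cells. Each item is a guard at most $\nu$ times, always on the same side, so (2.1) holds.

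**Averaging within a block.** Let $E_r$ be the event that the items in $L_r$ are wrong and those in $U_r$ are correct. Averaging $\Pi_{\theta_b}(\cdot\mid E_r)$ over the cells of block $b$ gives a law with density

$$W_b=\frac1\ell\sum_r\frac{1_{E_r}}{(p_bq_b)^K}$$

with respect to $\Pi_{\theta_b}$. Its second moment under $\Pi_{\theta_b}$ is

$$\frac1{\ell^2}\sum_{r,r'}q_b^{-|L_r\cap L_{r'}|}\,p_b^{-|U_r\cap U_{r'}|}.$$

The diagonal terms contribute $e^{Kh(\theta_b)}/\ell$ in total. Distinct cells from the same round have disjoint guards. For cells from different rounds, a fixed set $I\subseteq L_r$ lies in $L_{r'}$ with probability at most $(K/M)^{|I|}$. Therefore

$$\mathbb E\,q_b^{-|L_r\cap L_{r'}|}=\mathbb E\sum_{I\subseteq L_r\cap L_{r'}}(q_b^{-1}-1)^{|I|}\le\Big(1+\frac K{Mq_b}\Big)^K=1+o(1).$$

The upper guards are independent of the lower ones and obey the analogous bound. Averaging over both the responses and the deal gives, uniformly in $b$,

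$$\mathbb E(W_b-1)^2\le(S\sqrt J)^{\rho h(\theta_b)-1+o(1)}+o(1)\longrightarrow0,$$

because $\max_{[-T,T]}\rho h<1$. We can thus fix a deal for which the prior-weighted average over blocks of $\int|W_b-1|\,d\Pi_{\theta_b}$ tends to zero.

Two Bernoulli laws whose logits differ by $z$ have Kullback–Leibler divergence at most $z^2/8$. By (F1) and Pinsker's inequality, $\Pi_\theta$ and $\Pi_{\theta_b}$ are within $O(\sqrt J/N)=o(1)$ in total variation for $\theta$ in block $b$. The same bound holds after conditioning on $E_r$, which only fixes some independent coordinates. Consequently, replacing $\Pi_\theta$ by $\Pi_\theta(\cdot\mid E_r)$ on every cell changes the pattern distribution by $o(1)$.

**Reflection.** Reflect the schedule about zero, and apply Lemma 2.1 with $B_j(t)=A_j(-t)$ and $\delta=1/J$. The resulting test satisfies $\mathrm{PRM}_k$ and has at most $c_0(4+4\nu)\le S$ microstates per item.

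The prior is symmetric, so the pattern distribution of this test is within $P(|\theta|>T)+o(1)$ of the reference. Only $2K=O(J^{1/4})$ items are guards in each cell. Under this test we therefore have $|\bar X-\mu(-t)|\le J^{-1/4}$, except with probability $P(|\theta|>T)+o(1)$.

Now let $T\to\infty$ sufficiently slowly with $J$. We obtain a sequence of rivals with $\bar X-\mu(-t)\to0$ in probability. Also $\bar X-\mu(\theta)\to0$ in probability, and $\mu$ is continuous and strictly increasing. Hence $t+\theta\to0$ in probability, and $\tau_J\to-1$. ∎

### A.4 Limits on Every Rival

Fix a sequence of rivals with ICCs $R_j$. We first show that the rival assigns nearly the right probabilities to most items.

**Lemma A.1 (agreement of probabilities).** *With probability $1-o(1)$,*

$$\sum_j[R_j(t)-P_j(\theta)]^2=O(\log JS).$$

*Proof.* Round every coordinate of the vectors $R(t)$ and $P(\theta)$ down to a multiple of $1/J$. By (F2), the first rounded vector takes at most $2J^2S+1$ values. By monotonicity, the second takes at most $2J^2+1$. Let $\mathcal V$ be the set of unit vectors in the directions of their possible nonzero differences, so that $|\mathcal V|\le9J^4S$.

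For a unit vector $e$, Hoeffding's inequality gives $P(|\langle X-P(\theta),e\rangle|>y\mid\theta)\le2e^{-2y^2}$. The same holds for $X-R(t)$ under the rival. With $y^2=3\log(JS)$, a union bound shows that, with probability $1-o(1)$,

$$|\langle R(t)-P(\theta),e\rangle|\le2y\qquad\text{for all }e\in\mathcal V .$$

Rounding changes $R(t)-P(\theta)$ by at most $1$ in Euclidean norm. Taking $e$ along the rounded difference, if it is nonzero, gives $\|R(t)-P(\theta)\|\le2y+2$. ∎

Put $\zeta=J^{-2}$. Call $t$ *low* if $R_j(t)\le\zeta$ for at least $k$ items, and *high* if $R_j(t)\ge1-\zeta$ for at least $k$ items. A point can be both.

**Lemma A.2 (inversions require guards).** *For two independent respondents, the event*

$$t_1<t_2,\qquad\theta_1>\theta_2,\qquad\text{and either }t_1\text{ is not low or }t_2\text{ is not high}$$

*has probability $o(1)$.*

*Proof.* Define

$$\psi(\theta)=\frac1m\sum_i\log G_i(\theta),\qquad \Psi(t)=\frac1J\max_{|F|=J-k}\sum_{j\in F}\log R_j(t),\qquad \widetilde\Psi(t)=\frac1J\sum_j\log\max\{R_j(t),\zeta\}.$$

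The function $\psi$ is strictly increasing, and $\Psi$ is nondecreasing by $\mathrm{PRM}_k$.

For fixed $T$, all $P_j(\theta)$ exceed some $\eta>0$ on $|\theta|\le T$. On the event of Lemma A.1, only $O(\log JS)$ items then have $R_j(t)<\eta/2$. Each contributes at most $2\log J$ to $J|\widetilde\Psi(t)-\psi(\theta)|$. The other items contribute at most

$$\frac2\eta\sum_j|R_j(t)-P_j(\theta)|=O\big(\sqrt{J\log JS}\big).$$

Both totals are $o(J)$. Since $T$ is arbitrary, $\widetilde\Psi(t)=\psi(\theta)+o_P(1)$.

We always have $\Psi\le\widetilde\Psi+2k(\log J)/J=\widetilde\Psi+o(1)$. If $t$ is not low, a form can omit all items with $R_j(t)\le\zeta$, and so $\Psi(t)\ge\widetilde\Psi(t)$. Thus, when $t_1<t_2$ and $t_1$ is not low,

$$\psi(\theta_1)-o_P(1)\le\Psi(t_1)\le\Psi(t_2)\le\psi(\theta_2)+o_P(1).$$

The difference $\psi(\theta_1)-\psi(\theta_2)$ is positive when $\theta_1>\theta_2$, and its law does not depend on $J$. This case therefore has probability $o(1)$. The case in which $t_2$ is not high follows in the same way from $1-R_j$ and $1-G_i$. ∎

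The next lemma is the source of the constant in the threshold.

**Lemma A.3 (counting guards).** *Let $\Theta_0$ be compact.*

1. *If $\rho\log(1/q)>1$ on $\Theta_0$, then $P(\theta\in\Theta_0,\ t\text{ low})\to0$.*
2. *If $\rho\log(1/p)>1$ on $\Theta_0$, then $P(\theta\in\Theta_0,\ t\text{ high})\to0$.*
3. *If $\rho h>1$ on $\Theta_0$, then $P(\theta\in\Theta_0,\ t\text{ low and high})\to0$.*

*Proof.* Label each $t$ by a triple $(L,U,y)$. Here $L=\{j:R_j(t)\le\zeta\}$, $U=\{j:R_j(t)\ge1-\zeta\}$, and $y$ is $\bar R(t)=J^{-1}\sum_jR_j(t)$ rounded down to a multiple of $J^{-1/2}$.

By (F2), the line splits into at most $4JS+1$ points and open intervals on which $L$ and $U$ are constant. On a piece where $\bar R$ has variation $V$, the number $y$ takes at most $2+V\sqrt J$ values. These variations sum to at most $S$. Hence there are $O(JS)$ labels.

With probability $1-o(1)$, all items in $L$ are wrong and all items in $U$ are correct, because $J\zeta\to0$. Also, $\bar X$ lies within $(\log J)/\sqrt J$ of both $\bar R(t)$ and $\mu(\theta)$ with probability $1-o(1)$. The label of $t$ then satisfies

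$$X_j=0\ \ (j\in L),\qquad X_j=1\ \ (j\in U),\qquad|\mu(\theta)-y|\le3(\log J)/\sqrt J. \tag{A.1}$$

For a fixed label, (A.1) concerns only $(\theta,X)$. Since $\mu'$ is bounded below on compact intervals, the probability of (A.1) together with $\theta\in\Theta_0$ is at most

$$O\Big(\frac{\log J}{\sqrt J}\Big)\max_{\Theta_0}q^{|L|}p^{|U|}.$$

Summing over labels with $|L|,|U|\ge k$ gives

$$O(S\sqrt J\log J)\,e^{-k\min_{\Theta_0}h}=(S\sqrt J)^{\,1-\rho\min_{\Theta_0}h+o(1)}\longrightarrow0.$$

This proves the third claim. For the first two, sum over labels with $|L|\ge k$ or with $|U|\ge k$, and use $q^k$ or $p^k$ in place of $(pq)^k$. ∎

The last lemma shows that a single unguarded point limits the variation of all ICCs, however many microstates they have.

**Lemma A.4 (variation without guards).** *Let $k\ge1$. If $t_0$ is not high, every $R_j$ has variation at most $1+4J\log J$ on $(-\infty,t_0]$. If $t_0$ is not low, the same bound holds on $[t_0,\infty)$.*

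*Proof.* By reflection it suffices to prove the first claim. Choose a set $F$ of $J-k+1$ items with $R_j(t_0)<1-\zeta$. Put $u_j=-\log(1-R_j)$ and $\Gamma=\sum_{j\in F}u_j$. By PRM on $F$, the function $\Gamma$ is nondecreasing, and it lies in $[0,2J\log J]$ on $(-\infty,t_0]$.

For $j\in F$, PRM on $F\setminus\{j\}$ gives $u_j'\le\Gamma'$. For $j\notin F$, PRM on $F\cup\{j\}$ gives $u_j'\ge-\Gamma'$. Since $R_j'=(1-R_j)u_j'$, either the total increase or the total decrease of $R_j$ on the half-line is at most $2J\log J$. The two differ by at most $1$. ∎

*Proof of Theorem 4.1(b) and (c).* In both parts $\rho>0$, so $k\to\infty$. Call three respondents an *inverted triple* if $\theta_1<\theta_2<\theta_3$ and $t_1>t_2>t_3$. Apply Lemma A.2 to the two pairs containing the middle respondent. Outside an event of probability $o(1)$, the value $t_2$ in an inverted triple is both low and high. By Lemma A.3,

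$$P(\text{inverted triple},\ \theta_2\in\Theta_0)\to0\quad\text{if }\rho h>1\text{ on the compact set }\Theta_0. \tag{A.2}$$

**First claim of (b).** By continuity, $\rho h>1$ on a compact interval $\Theta_0$ of positive length. If $\tau_J\to-1$ along a subsequence, the probability in (A.2) would tend to $P(\theta_1<\theta_2<\theta_3,\ \theta_2\in\Theta_0)>0$ along it. This is a contradiction.

**Second claim of (b).** Here $k/\log J\to\infty$. Let $\Omega$ be the union of all half-lines to which Lemma A.4 applies. It is a union of at most two intervals, and on each of them the variations of the $R_j$ sum to $O(J^2\log J)$. We can therefore divide $\Omega$ into $O(J^5)$ intervals on which every $R_j$ varies by at most $\zeta$.

On each such interval that contains a low point, fix $k$ items with $R_j\le2\zeta$ throughout. The probability that $t$ falls in such an interval and one of its fixed items is answered correctly is $o(1)$. A union bound over the intervals gives, for each fixed $T$,

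$$P(t\in\Omega,\ t\text{ low},\ |\theta|\le T)\le o(1)+O(J^5)\max_{[-T,T]}q^k\longrightarrow0.$$

The same argument applies to high points. Since $T$ is arbitrary,

$$P(t\in\Omega,\ t\text{ low or high})\to0. \tag{A.3}$$

Take $\Theta_0$ as in the first claim. By Lemma A.3, with probability at least $P(\theta\in\Theta_0)-o(1)$, the point $t$ is not both low and high. Such a point belongs to $\Omega$. By (A.3), for every large $J$ there is therefore a point that is neither low nor high. Lemma A.4 applies on both sides of it, so $\Omega=\mathbb R$. Now (A.3) gives $P(t\text{ low})\to0$, and Lemma A.2 gives $\tau_J\to1$.

**First claim of (c).** Applying (A.2) to $[-T,T]$ for arbitrary $T$ shows that inverted triples have probability $o(1)$. Take a fixed number $n$ of respondents, and join two of them when the scales order them oppositely. A triangle in this graph is an inverted triple, so the graph is triangle-free with probability $1-o(1)$. By Mantel's theorem, a triangle-free graph on $n$ vertices has at most $n^2/4$ edges. Taking expectations,

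$$\limsup_J\frac{1-\tau_J}2\le\frac{n}{2(n-1)}.$$

Letting $n\to\infty$ gives $\liminf\tau_J\ge0$.

**Second claim of (c).** Fix $T$, and choose $\beta>0$ with $\rho h\ge2+2\beta$ on $[-T,T]$. For $\theta_1>\theta_2$ in this interval, monotonicity of $p$ gives

$$\rho\log\frac1{q(\theta_1)}+\rho\log\frac1{p(\theta_2)}\ge\rho h(\theta_1)\ge2+2\beta .$$

At least one of the two terms is at least $1+\beta$. Apply the first two parts of Lemma A.3 to the compact subsets of $[-T,T]$ on which the respective terms are at least $1+\beta$. It follows that

$$P(-T\le\theta_2<\theta_1\le T,\ t_1\text{ low},\ t_2\text{ high})\to0 .$$

By Lemma A.2, inversions with both abilities in $[-T,T]$ have probability $o(1)$. Since $T$ is arbitrary, $\tau_J\to1$. ∎

### A.5 Bounded Discrimination

*Proof of Remark 6.1.* The marginal success probabilities of the rival are within $o(1)$ of those of the reference, uniformly in $j$. Hence there are constants $\eta_0,T_0>0$ such that, for large $J$, each $R_j$ is at least $\eta_0$ somewhere in $[-T_0,T_0]$. Since $|(\log R_j)'|\le\Lambda_J$,

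$$|\log R_j(t)|\le\log(1/\eta_0)+\Lambda_J(|t|+T_0).$$

In the proof of Lemma A.2, the $O(\log JS)$ exceptional items now contribute $o_P(J)$ without truncation. Thus $J^{-1}\sum_j\log R_j(t)=\psi(\theta)+o_P(1)$. The left side is nondecreasing in $t$ by PRM, and $\psi$ is strictly increasing. Therefore $\tau_J\to1$. ∎
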